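# Shortlisted Weighted Training: Optimal Oracle Inequalities for Cross-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantee of Chen et al. (2022) for target-aware weighted training (TAWT) contains the task distance at the *learned* weights, and it leaves that distance uncontrolled. We show that this distance can be a constant even when uniform weights have distance zero. We then give a procedure that competes with the *best* weights and needs transferability at those weights only. Its cost in target samples is the logarithm of the number of representations needed to nearly optimize every weighting. Through a new covering–packing duality, we prove that this cost is optimal up to logarithmic factors for every configuration of source risks. We also determine the minimax rate of the whole problem up to constants, for all sample sizes, all class complexities and any number $T\ge2$ of source tasks.

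## 1 Introduction

When labels for a target task are scarce, it is common to learn a representation on related source tasks and fit only a small task-specific function on the target. Much of the theory assumes that one representation is optimal for all tasks (Tripuraneni et al., 2020; Du et al., 2021; Zhang et al., 2024). Chen et al. (2022) dropped this assumption and let the target data choose weights $\omega$ on the $T$ sources. With about $n$ samples per source and $n_0$ target samples, their main theorem bounds the excess target risk of sample-split TAWT, at constant confidence, by

$$
C\left[\sqrt{\frac{\nu_{\mathcal F}}{n_0}}+\beta^{1/\rho}\Big(\frac{\nu_\Phi}{nT}+\frac{\nu_{\mathcal F}+\log T}{n}\Big)^{\frac1{2\rho}}\right]+\mathrm{dist}(\hat\omega).\tag{1}
$$

Here $\nu_\Phi$ and $\nu_{\mathcal F}$ are the complexities of the representations and of the task-specific functions, and $\mathrm{dist}$ is their representation-based task distance. The theorem assumes that the learned weights $\hat\omega$ have ratios at most $\beta$. It also assumes that *every* such weighting is transferable with exponent $\rho$.

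The bound (1) does not show that learning the weights helps, for two reasons that we establish in Section 4. First, TAWT can choose weights at distance $1/4$ when uniform weights are at distance $0$, under all the hypotheses of (1) and with unlimited source data. Second, if $\rho<2$, those hypotheses force all admissible weightings to have the same distance. This includes the standard case $\rho=1$.

In this paper, we propose Shortlisted Weighted Training (SWT). It uses the sources to build short lists of representations such that every weighting has a near-minimizer on the list, and it uses the target to choose among them. We prove three guarantees.

- **An oracle inequality** (Theorem 3.3). SWT competes with all weightings simultaneously, with leading constant one on the task distance. It does not split the sample or need to know $\rho$. The price is $\sqrt{\log N(\eta)/n_0}$, where $N(\eta)$ is the length of the shortest $\eta$-accurate list.
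- **Optimality for every source configuration** (Theorem 3.4). Whatever the set of attainable source risks, this price is necessary up to a power of $\log T+\log\log n_0$. The key step shows that if few weightings are pairwise incompatible, then a short list serves all of them (Theorem 3.1).
- **The minimax rate** (Theorem 3.5). Suppose that some balanced, transferable weighting has distance at most $\tau$. Up to constants and truncation at one, the optimal excess risk is

$$
R=\sqrt{\frac{\nu_{\mathcal F}}{n_0}}+\min\left\{\sqrt{\frac{\nu_\Phi}{n_0}},\ \ \tau+\Big(\frac{\nu_\Phi}{nT}+\frac{\nu_{\mathcal F}}{n}\Big)^{\frac1{2\rho}}+\sqrt{\frac{T\log(e+n_0/T)}{n_0}}\right\}.\tag{2}
$$

The analysis also sharpens (1) for TAWT itself (Theorem 3.2). The term $\log T$ disappears for balanced weights, the weights and sample sizes may be arbitrary, and transferability is needed only at $\hat\omega$.

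We close with the most closely related work. Mansour et al. (2021) train on a grid of source mixtures and select with target data. They compete with the best discrepancy bound at a price $\tilde O(\sqrt{T/n_0})$ and prove a worst-case lower bound of order $\sqrt{T/n_0}$. The two-stage design of SWT is theirs, and a grid suffices for the upper bound in (2). Our benchmark is at most a discrepancy bound, our price depends on the instance, and for our benchmark the logarithm in (2) is necessary. Wegel et al. (2026) already make the cost of selection adapt to the geometry of the source risks. They do so through the Pareto front, under a monotonicity relation between sources and target. Our lists need only optimize weighted sums, so they can be far shorter than covers of that front. In optimization such lists are known as approximate convex Pareto sets or portfolios (Diakonikolas and Yannakakis, 2008; Kim et al., 2026). We express transfer through the weak modulus that Hanneke and Kpotufe (2024) introduced for a single source. Hanneke and Kpotufe (2022), Hanneke and Xu (2026), and Chakraborty and Maity (2026) study the cost of adaptation when each source is related to the target individually. Here only an unknown weighted combination of the sources is related to the target.

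## 2 SWT: Shortlisted Weighted Training

### 2.1 Preliminaries

We use the setting of Chen et al. (2022). Task $0$ is the target and tasks $1,\dots,T$ are the sources. Task $t$ provides $n_t$ i.i.d. samples from a distribution $\mathcal D_t$ on $\mathcal X\times\mathcal Y$, with $\mathcal Y\subseteq\mathbb R$, independently across tasks. A predictor is a composition $f\circ\phi$. The representation $\phi\in\Phi$ maps into a Euclidean latent space, and $f\in\mathcal F$ is task-specific.

For a loss $\ell$ with values in $[0,1]$, let $\mathcal L_t(\phi,f)$ and $\hat{\mathcal L}_t(\phi,f)$ be the population and empirical risks. Let $\mathcal L^\star_t(\phi)$ and $\hat{\mathcal L}^\star_t(\phi)$ be their minima over $f$. As in that work, we take risk minimizers to exist and suprema to be measurable. Let $\phi_0^\star$ minimize $\mathcal L_0^\star$. The *excess risk* $\mathcal E$ of a predictor is its target risk minus $\mathcal L_0^\star(\phi_0^\star)$.

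The *profile* of $\phi$ is $\mathbf L(\phi)=(\mathcal L_t^\star(\phi))_{t=1}^T$, and $K=\mathbf L(\Phi)\subseteq[0,1]^T$ is the *profile set*. For $\omega$ in the simplex $\Delta^{T-1}$, put

$$
V(\omega)=\min_{\phi\in\Phi}\langle\omega,\mathbf L(\phi)\rangle,\qquad e_\omega(\phi)=\langle\omega,\mathbf L(\phi)\rangle-V(\omega).
$$

Define $\hat e_\omega$ in the same way from $\hat{\mathcal L}_t^\star$. We fix a nonempty set $\mathcal W\subseteq\Delta^{T-1}$ of weightings to compete with, by default the whole simplex. We write $\mathcal W_\beta=\{\omega\in\Delta^{T-1}:\omega_t\le\beta\omega_{t'}\ \forall t,t'\}$. Proofs are in Appendix A.

### 2.2 Derivation of SWT

TAWT minimizes $\hat{\mathcal L}_0^\star(\phi)$ over all pairs $(\phi,\omega)$ with $\hat e_\omega(\phi)=0$. Its sample-split version does this on one part $B_1$ of the target data and refits $f$ on the other part $B_2$.

Nearly equal weightings can have minimizers that behave very differently on the target sample, so this search can overfit. Searching over all of them is also unnecessary, because at a transferable weighting any near-minimizer will do. It is enough to keep a list that contains one near-minimizer for each weighting. Longer lists are more accurate, and a penalty lets the target data decide on the length.

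**Algorithm 1 (SWT).** The tolerances $\varepsilon_\omega$, the penalties $\mathrm{pen}_j$ and the integer $J$ are specified in Section 3.2.

1. For $j=0,\dots,J-1$, use the source data to choose a nonempty $\Lambda_j\subseteq\Phi$ with $|\Lambda_j|\le2^j$. Among lists of at most that size, it should minimize
$$
\mathrm{gap}(\Lambda)=\sup_{\omega\in\mathcal W}\Big[\min_{\phi\in\Lambda}\hat e_\omega(\phi)-2\varepsilon_\omega\Big]
$$
up to an additive error $\inf_\omega\varepsilon_\omega>0$. Set $\Lambda_J=\Phi$.
2. Return the pair $(\hat\phi,\hat f_0)$ that minimizes $\hat{\mathcal L}_0(\phi,f)+\mathrm{pen}_j$ over $0\le j\le J$, $\phi\in\Lambda_j$ and $f\in\mathcal F$.

## 3 Theoretical Guarantees

### 3.1 Shortlists and Conflicting Weightings

**Definition 1 (Shortlist and conflict numbers).** A representation $\phi$ *$\eta$-serves* $\omega$ if $e_\omega(\phi)\le\eta$. The shortlist number $N(\eta)$ is the least number of representations that together $\eta$-serve all of $\mathcal W$. Two weightings *$\eta$-conflict* if no representation $\eta$-serves both. The conflict number $P(\eta)$ is the largest number of pairwise $\eta$-conflicting weightings in $\mathcal W$.

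Both numbers depend only on $K$ and $\mathcal W$, and $P(\eta)\le N(\eta)$. An $\ell_\infty$-net of $K$ serves every weighting. The volumetric bound therefore gives

$$
N(\eta)\le(3/\eta)^{\dim K}\le(3/\eta)^T,\qquad 0<\eta\le1,\tag{3}
$$

where $\dim K$ is the affine dimension. The shortlist number can be much smaller. If $K=\{\mathbf 1-p:p\in\Delta^{T-1}\}$, the Pareto front is all of $K$ and has dimension $T-1$. Yet the vertices show that $N(\eta)\le T$ for every $\eta$.

Our upper bounds use $N$ and our lower bounds use $P$. The usual comparison of covering and packing numbers is unavailable, because conflict obeys no triangle inequality. The following theorem replaces it.

**Theorem 3.1 (Duality).** *Let $\mathcal W$ be convex, $0<\eta\le1$, and $D=T\log(3/\eta)$. Then*

$$
N\big((2\log_2D+6)\,\eta\big)\le17\,D\,P(\eta).
$$

The bound is linear in $P(\eta)$, although both numbers can be exponential in $T$. Proposition 4.3 shows that the factor $\log T$ in the accuracy is necessary.

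### 3.2 Performance Guarantees for SWT

We keep the two regularity conditions of Chen et al. (2022).

**Assumption A (Lipschitzness).** The loss is $L_\ell$-Lipschitz in the prediction, and each $f\in\mathcal F$ is $L_{\mathcal F}$-Lipschitz in the Euclidean norm.

**Assumption B (Uniform entropy).** For all probability measures $\mathbb Q$ and all $0<\epsilon\le1$, the $L^2(\mathbb Q)$ covering numbers of $\Phi$ and $\mathcal F$ at radius $\epsilon$ are at most $(C_\Phi/\epsilon)^{\nu_\Phi}$ and $(C_{\mathcal F}/\epsilon)^{\nu_{\mathcal F}}$. Here $\nu_\Phi,\nu_{\mathcal F}\ge1$ and $C_\Phi,C_{\mathcal F}\ge2$.

Constants $C,C_0,C_1$, and those hidden in $\lesssim$, depend only on $L_\ell,L_{\mathcal F},C_\Phi,C_{\mathcal F}$, and on $\rho$ where it appears.

**Definition 2 (Task distance and transferability).** For $r\ge0$, let

$$
\mathrm{dist}_r(\omega)=\sup\{\mathcal L_0^\star(\phi)-\mathcal L_0^\star(\phi_0^\star):e_\omega(\phi)\le r\},\qquad \mathrm{dist}(\omega)=\mathrm{dist}_0(\omega).
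$$

We call $\omega$ *$(\rho,C_\rho)$-transferable up to radius $r_0$* if $\mathrm{dist}_r(\omega)\le\mathrm{dist}(\omega)+C_\rho r^{1/\rho}$ for all $r\le r_0$. If no radius is mentioned, $r_0=\infty$.

The quantity $\mathrm{dist}(\omega)$ is exactly the task distance in (1). The hypothesis of (1) implies that all $\omega\in\mathcal W_\beta$ are transferable up to a common positive radius. Also,

$$
\mathrm{dist}_r(\omega)\le r+2\sup_\phi|\mathcal L_0^\star(\phi)-\langle\omega,\mathbf L(\phi)\rangle|,
$$

so bounds in terms of $\mathrm{dist}_r$ imply discrepancy bounds.

Fix $\delta\in(0,1)$ and put $\iota=\log(2/\delta)$. Given $\omega$, let $a_t=\omega_t/\sqrt{n_t}$, with decreasing rearrangement $a_{(1)}\ge\dots\ge a_{(T)}$. For sufficiently large $C_0$ and $C_1$, set $J=\lceil\nu_\Phi\rceil$ and

$$
\varepsilon_\omega=C_0\Big[\|a\|_2\sqrt{\nu_\Phi+\iota}+\sum_{t=1}^Ta_{(t)}\sqrt{\nu_{\mathcal F}+\log(eT/t)}\Big],\qquad \mathrm{pen}_j=C_1\sqrt{\frac{\nu_{\mathcal F}+j+\iota}{n_0}}.
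$$

If every source has at least $n$ samples and $\kappa=T\|\omega\|_2^2$, then

$$
\varepsilon_\omega^2\lesssim\frac{\kappa(\nu_\Phi+\iota)}{nT}+\frac{\nu_{\mathcal F}+\log\kappa}{n}.\tag{4}
$$

On $\mathcal W_\beta$ we have $\kappa\le\min\{\beta,T\}$. We first record what this yields for the original algorithm.

**Theorem 3.2 (A sharper bound for TAWT).** *Under Assumptions A and B, with probability at least $1-\delta$, sample-split TAWT satisfies*

$$
\mathcal E\le C\sqrt{(\nu_{\mathcal F}+\iota)/|B_2|}+\mathrm{dist}_{2\varepsilon_{\hat\omega}}(\hat\omega).
$$

Suppose $\hat\omega\in\mathcal W_\beta$ is transferable up to radius $2\varepsilon_{\hat\omega}$. By (4), the middle term of (1) then improves to

$$
\Big(\frac{\beta\nu_\Phi}{nT}+\frac{\nu_{\mathcal F}+\log\min\{\beta,T\}}{n}\Big)^{\frac1{2\rho}}.
$$

The bound still depends on $\hat\omega$. Our main result removes this dependence.

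**Theorem 3.3 (Oracle inequality).** *Under Assumptions A and B, with probability at least $1-\delta$, the output of SWT satisfies*

$$
\mathcal E\le C\sqrt{\frac{\nu_{\mathcal F}+\iota}{n_0}}+\min\left\{C\sqrt{\frac{\nu_\Phi}{n_0}},\ \inf_{\omega\in\mathcal W,\ \eta>0}\left[\mathrm{dist}_{\eta+5\varepsilon_\omega}(\omega)+C\sqrt{\frac{\log N(\eta)}{n_0}}\right]\right\}.
$$

The leading term is the cost of fitting the task-specific function. The first entry of the minimum shows that SWT keeps the target-only rate when the sources are useless. In the second entry, any one $(\rho,C_\rho)$-transferable weighting contributes at most $\mathrm{dist}(\omega)+C_\rho(\eta+5\varepsilon_\omega)^{1/\rho}$ plus the price of selection. The algorithm is not given $\omega$, $\eta$, $\rho$, $C_\rho$ or $N$.

### 3.3 Optimality

We first hold the source configuration fixed. Define

$$
\gamma_K=\sup_{0<\eta\le1}\min\Big\{\eta^{1/\rho},\sqrt{\log P(\eta)/n_0}\Big\},\qquad\lambda=\log\big(3T\log(3n_0)\big).
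$$

A *learner* is any possibly randomized rule that maps the data to a predictor. The predictor need not belong to $\mathcal F\circ\Phi$.

**Theorem 3.4 (The price of learning the weights).** *Let $\mathcal W$ be convex, let $K\subseteq[0,1]^T$ be nonempty and compact, and let $\rho>0$.*

*(a) Consider any problem with profile set $K$ that satisfies Assumptions A and B. With probability at least $1-\delta$, for every $(\rho,1)$-transferable $\omega\in\mathcal W$, SWT satisfies*

$$
\mathcal E\le\mathrm{dist}(\omega)+C\Big[\sqrt{(\nu_{\mathcal F}+\iota)/n_0}+\varepsilon_\omega^{1/\rho}+\lambda^{\max\{1/\rho,1/2\}}\big(\gamma_K+n_0^{-1/2}\big)\Big].
$$

*(b) There are classes satisfying Assumptions A and B with $|\mathcal F|=1$, and sources with profile set $K$, for which the following holds. For every learner, even one that knows the source distributions, there is a target such that some $(\rho,1)$-transferable $\omega\in\mathcal W$ has $\mathrm{dist}(\omega)=0$, and yet $\mathcal E\ge\gamma_K/40$ with probability at least $1/10$.*

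In (b), a learner who was also told $\omega$ would have zero excess risk. Thus $\gamma_K$ measures the cost of not knowing the weights.

We next take the worst case over configurations. Fix positive integers $\nu_\Phi,\nu_{\mathcal F},n,n_0$, an integer $T\ge2$, and reals $\rho>0$, $\tau\ge0$. Call a problem *admissible* if:

- Assumptions A and B hold with $L_\ell=L_{\mathcal F}=1$ and $C_\Phi=C_{\mathcal F}=3$;
- every source has $n$ samples;
- some $(\rho,1)$-transferable $\omega\in\mathcal W_2$ has $\mathrm{dist}(\omega)\le\tau$.

**Theorem 3.5 (Minimax rate).** *Let $R$ be as in (2). There are $c,C>0$, depending only on $\rho$, with the following properties. On every admissible problem, SWT with $\mathcal W=\Delta^{T-1}$ and $\delta=1/20$ has $\mathcal E\le C\min\{1,R\}$ with probability at least $19/20$. Conversely, there are $\Phi,\mathcal F,\ell$ such that every learner has $\mathcal E\ge c\min\{1,R\}$ with probability at least $1/10$ on some admissible problem with these classes and this loss.*

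No relation among the parameters is required. In all our lower-bound instances, the minimizers of the relevant weighting have equal target risk. These instances therefore also satisfy the pointwise definition of transferability of Chen et al. (2022) at that weighting.

## 4 Examples and Obstructions

**TAWT has no comparable oracle inequality.** The change of algorithm is needed even with two sources.

**Proposition 4.1.** *For every $n_0$, there is a problem with $T=2$, $\nu_{\mathcal F}=1$, $\nu_\Phi=n_0$ and absolute constants in Assumptions A and B, with the following properties. Every weighting is $(2,5/2)$-transferable, and uniform weights have distance $0$. For all source sample sizes, with probability at least $1-e^{-8}$, TAWT with or without sample splitting returns $\hat\omega\in\mathcal W_2$ with $\mathcal E=\mathrm{dist}(\hat\omega)=1/4$.*

On this problem, Theorem 3.3 with $\eta=1/n_0$ gives SWT an excess risk of $O\big(\sqrt{\log(3n_0)/n_0}+(n_0/n)^{1/4}\big)$ at constant confidence.

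**Transferability at every weighting is restrictive.** The next result explains why it matters that Theorem 3.3 needs only one transferable weighting.

**Proposition 4.2.** *Let $\mathcal W$ be convex, for instance $\mathcal W=\mathcal W_\beta$. Suppose that every $\omega\in\mathcal W$ is $(\rho,C_\rho)$-transferable up to a common radius $r_0>0$, with $\rho<2$. Then $\mathrm{dist}$ is constant on $\mathcal W$.*

By Proposition 4.1, the threshold $2$ is exact.

**The logarithm in the duality is necessary.**

**Proposition 4.3.** *Let $T=k^2$ for an integer $k\ge25$, and let $\mathcal W=\Delta^{T-1}$. There is a profile set with $P(\log4/\log(2T))=1$ and $N(1/4)\ge2^{\sqrt T}$.*

## 5 Discussion

The number of target samples needed to weight the source tasks is governed by how many weightings demand incompatible representations. SWT adapts to this quantity and competes with the best task distance. In the worst case, every term of its guarantee is necessary.

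**Limitations and Future Work.** Like (1), our results concern global optimization and give no bound on running time. Step 1 can be replaced by ordinary weighted training on grids, which retains Theorem 3.5 but gives up adaptation to $K$ (Appendix A.1). The lower bounds construct particular function classes, so special classes or losses may admit faster rates. Theorem 3.4 leaves a logarithmic gap, which by Proposition 4.3 cannot be closed through a better comparison of $N$ and $P$ alone. We have not evaluated SWT empirically.

## References

- N. Alon and D. Kleitman. Piercing convex sets and the Hadwiger–Debrunner $(p,q)$-problem. *Advances in Mathematics*, 1992.
- P. Bellec, G. Lecué, and A. Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. *Annals of Statistics*, 2018.
- S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
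- A. Chakraborty and S. Maity. The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471, 2026.
- S. Chen, K. Crammer, H. He, D. Roth, and W. J. Su. Weighted training for cross-task learning. *ICLR*, 2022. arXiv:2105.14095.
- I. Diakonikolas and M. Yannakakis. Succinct approximate convex Pareto curves. *SODA*, 2008.
- S. Dilworth, R. Howard, and J. Roberts. On the size of approximately convex sets in normed spaces. *Studia Mathematica*, 2000.
- S. Du, W. Hu, S. Kakade, J. Lee, and Q. Lei. Few-shot learning via learning the representation, provably. *ICLR*, 2021.
- S. Hanneke and S. Kpotufe. A no-free-lunch theorem for multitask learning. *Annals of Statistics*, 2022.
- S. Hanneke and S. Kpotufe. Help me help you: the aggregate value of source and target data in transfer learning. arXiv:2408.16189, 2024.
- S. Hanneke and M. Xu. When more data doesn't help: limits of adaptation in multitask learning. arXiv:2601.20774, 2026.
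- D. Hyers and S. Ulam. Approximately convex functions. *Proceedings of the AMS*, 1952.
- C. W. Kim, J. Moondra, R. Nahavandi, A. Perrault, M. Tambe, and S. Gupta. Many preferences, few policies: compact portfolios for multi-objective LLM alignment. arXiv:2604.04144, 2026.
- Y. Mansour, M. Mohri, J. Ro, A. T. Suresh, and K. Wu. A theory of multiple-source adaptation with limited target labeled data. *AISTATS*, 2021.
- N. Tripuraneni, M. Jordan, and C. Jin. On the theory of transfer learning: the importance of task diversity. *NeurIPS*, 2020.
- T. Wegel, F. Di Gennaro, G. So, and F. Yang. Hedging on the frontier: learning new tasks with few samples. arXiv:2605.30997, 2026.
- T. Zhang, B. Lee, I. Ziemann, G. Pappas, and N. Matni. Guarantees for nonlinear representation learning: non-identical covariates, dependent data, fewer samples. arXiv:2410.11227, 2024.

## A Omitted Proofs

We write $[M]=\{1,\dots,M\}$. For weightings $\omega,\omega'$ and $v\in[0,1]^T$, we have $|\langle\omega-\omega',v\rangle|\le\|\omega-\omega'\|_1/2$. Hence

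$$
|e_\omega(\phi)-e_{\omega'}(\phi)|\le\|\omega-\omega'\|_1,\qquad|e_\omega(\phi)-e_\omega(\psi)|\le\|\mathbf L(\phi)-\mathbf L(\psi)\|_\infty.\tag{5}
$$

The first inequality also holds for $\hat e$. We use the standard fact that a subset of a unit ball in a $d$-dimensional normed space contains an $\eta$-net of itself of size at most $(1+2/\eta)^d$.

### A.1 Proofs of Theorems 3.2 and 3.3

Both proofs rest on two lemmas. Let $Z_t(\phi)=\sqrt{n_t}\sup_f|\hat{\mathcal L}_t(\phi,f)-\mathcal L_t(\phi,f)|$.

**Lemma A.1 (One direction).** *Fix $S\subseteq\{0,\dots,T\}$ and a nonnegative unit vector $b\in\mathbb R^S$. Fix $\Psi\subseteq\Phi$ with covering numbers at most $(C_\Phi/\epsilon)^\nu$ in the sense of Assumption B, where $\nu\ge0$. For $u>0$, with probability at least $1-e^{-u}$,*

$$
\sup_{\phi\in\Psi}\sum_{t\in S}b_tZ_t(\phi)\le C\sqrt{\nu+|S|\nu_{\mathcal F}+u}.
$$

**Lemma A.2 (All weightings at once).** *With probability at least $1-\delta/2$, we have $|\hat e_\omega(\phi)-e_\omega(\phi)|\le2\varepsilon_\omega$ for all $\omega\in\Delta^{T-1}$ and all $\phi\in\Phi$.*

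*Proof of Theorem 3.2.* Since $\hat e_{\hat\omega}(\hat\phi)=0$, Lemma A.2 gives $e_{\hat\omega}(\hat\phi)\le2\varepsilon_{\hat\omega}$. Therefore $\mathcal L_0^\star(\hat\phi)-\mathcal L_0^\star(\phi_0^\star)\le\mathrm{dist}_{2\varepsilon_{\hat\omega}}(\hat\omega)$.

Condition on the sources and on $B_1$. Apply Lemma A.1 to the sample $B_2$, with $S=\{0\}$, $\Psi=\{\hat\phi\}$ and $u=\iota$. With probability at least $1-\delta/2$, it gives

$$
\mathcal L_0(\hat\phi,\hat f_0)-\mathcal L_0^\star(\hat\phi)\le2C\sqrt{(\nu_{\mathcal F}+\iota)/|B_2|}.
$$

Adding the two bounds proves the theorem. ∎

*Proof of Theorem 3.3.* Condition on the sources, which fixes the lists. For each $j\le J$, apply Lemma A.1 with $S=\{0\}$, $\Psi=\Lambda_j$, $\nu=j$ and $u=\iota+j+1$. The failure probabilities sum to at most $\delta/2$. Outside these events, $|\hat{\mathcal L}_0-\mathcal L_0|\le\mathrm{pen}_j$ on $\Lambda_j\times\mathcal F$ for every $j$.

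Let $\hat j$ be the selected index. For every $j$ and every $\phi\in\Lambda_j$,

$$
\mathcal L_0(\hat\phi,\hat f_0)\le\hat{\mathcal L}_0(\hat\phi,\hat f_0)+\mathrm{pen}_{\hat j}\le\hat{\mathcal L}_0^\star(\phi)+\mathrm{pen}_j\le\mathcal L_0^\star(\phi)+2\,\mathrm{pen}_j.\tag{6}
$$

Taking $j=J$ and $\phi=\phi_0^\star$ gives the first entry of the minimum.

Now suppose also that the event of Lemma A.2 holds. Fix $\omega\in\mathcal W$ and $\eta>0$, and let $j=\lceil\log_2N(\eta)\rceil$. If $j\ge J$, then $\mathcal E\le2\,\mathrm{pen}_J\le2\,\mathrm{pen}_j$, which suffices.

Otherwise, a list $\Lambda$ attaining $N(\eta)$ is feasible in Step 1. By Lemma A.2 it has $\mathrm{gap}(\Lambda)\le\eta$, so $\mathrm{gap}(\Lambda_j)\le\eta+\varepsilon_\omega$. Thus some $\phi\in\Lambda_j$ has $\hat e_\omega(\phi)\le\eta+3\varepsilon_\omega$, and hence $e_\omega(\phi)\le\eta+5\varepsilon_\omega$. By (6),

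$$
\mathcal E\le\mathrm{dist}_{\eta+5\varepsilon_\omega}(\omega)+2\,\mathrm{pen}_j.
$$

This gives the second entry. ∎

*The grid version.* Put $\eta_j=3\cdot2^{-j/T}$. For $j<J$ with $\eta_j\le1$, take an $\ell_1$-net of $\mathcal W$ of radius $\eta_j$ and size at most $2^j$. Let $\Lambda_j$ contain one weighted empirical minimizer for each point of the net. For the other $j<J$, use any singleton. By (5), when $\eta_j\le1$ every $\omega$ has some $\phi\in\Lambda_j$ with $\hat e_\omega(\phi)\le\eta_j$. The same proof then gives Theorem 3.3 for $\eta\le1$, with $T\log(3/\eta)$ in place of $\log N(\eta)$.

#### A.1.1 Proof of Lemma A.1

We follow the fixed-weight chaining argument of Chen et al. (2022). The standard inequalities used here can be found in Boucheron et al. (2013). Write $\ell_{ti}=\ell(f_t\circ\phi(x_{ti}),y_{ti})$. The quantity to be bounded is

$$
G=\sup_{\phi\in\Psi,\ f_t\in\mathcal F,\ \sigma_t=\pm1}\ \sum_{t\in S}\sum_{i=1}^{n_t}\frac{b_t\sigma_t}{\sqrt{n_t}}(\ell_{ti}-\mathbb E\ell_{ti}).
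$$

Changing one observation of task $t$ changes $G$ by at most $b_t/\sqrt{n_t}$. The squares of these increments sum to one. McDiarmid's inequality gives $G\le\mathbb EG+\sqrt{u/2}$ with probability at least $1-e^{-u}$.

After symmetrization, the process is conditionally sub-Gaussian for the pseudometric

$$
d^2=\sum_{t\in S}\frac{b_t^2}{n_t}\sum_i(\sigma_t\ell_{ti}-\sigma'_t\ell'_{ti})^2\le4.
$$

Let $\mathbb Q_t$ be the empirical input distribution of task $t$. Cover $\Psi$ at radius $\epsilon$ in $L^2(\sum_tb_t^2\mathbb Q_t)$. For each center and each $t$, cover $\mathcal F$ at radius $\epsilon$ under the image of $\mathbb Q_t$ by that center. Include all sign patterns. By Assumption A, this is a $d$-cover of radius $L_\ell(L_{\mathcal F}+1)\epsilon$ and size at most

$$
2^{|S|}(C_\Phi/\epsilon)^\nu(C_{\mathcal F}/\epsilon)^{|S|\nu_{\mathcal F}}.
$$

Dudley's entropy integral gives $\mathbb EG\lesssim\sqrt{\nu+|S|\nu_{\mathcal F}}$. ∎

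#### A.1.2 Proof of Lemma A.2 and of (4)

We sort the deviations, as in analyses of the Slope estimator (Bellec et al., 2018). Put $A=\nu_\Phi+\iota$ and $h_k=\nu_{\mathcal F}+\log(eT/k)$.

For each $k\in[T]$ and each $S\subseteq[T]$ of size $k$, take a $1/2$-net of the nonnegative unit vectors in $\mathbb R^S$ with at most $5^k$ points. Apply Lemma A.1 at each point, with $\Psi=\Phi$ and $u=\iota+k\log(10eT/k)$. The total failure probability is at most

$$
\sum_k(eT/k)^k\,5^k\,e^{-\iota}(10eT/k)^{-k}\le\delta/2.
$$

The norm of a nonnegative vector is at most twice its largest inner product with the net. So, outside the failure event, the decreasing rearrangement of $(Z_t(\phi))_{t=1}^T$ satisfies

$$
\sum_{t\le k}Z_{(t)}(\phi)^2\le C(A+kh_k)\qquad\text{for all }k\text{ and }\phi.
$$

Let $k_0$ be the largest $k$ with $kh_k\le A$, or $0$ if there is none. The first $k_0$ entries have squared norm at most $2CA$. For $k>k_0$ we have $kZ_{(k)}^2\le2Ckh_k$. The rearrangement and Cauchy–Schwarz inequalities give

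$$
\sum_t\omega_t|\hat{\mathcal L}_t^\star(\phi)-\mathcal L_t^\star(\phi)|\le\sum_ka_{(k)}Z_{(k)}(\phi)\le\sqrt{2C}\Big(\|a\|_2\sqrt A+\sum_ka_{(k)}\sqrt{h_k}\Big)\le\varepsilon_\omega.
$$

The empirical and population minima over $\phi$ therefore also differ by at most $\varepsilon_\omega$. This proves the lemma.

For (4), note that $a_{(t)}\le\omega_{(t)}/\sqrt n$, so $\|a\|_2^2\le\kappa/(nT)$. By Jensen's inequality and Cauchy–Schwarz,

$$
\sum_t\omega_{(t)}\log\frac{eT}t\le4\log\sum_t\omega_{(t)}\Big(\frac{eT}t\Big)^{1/4}\le2\log\Big(\|\omega\|_2^2\sum_t\sqrt{eT/t}\Big)\le2\log(2\sqrt e\,\kappa).
$$

Finally, use $\sum_t\omega_{(t)}\sqrt{h_t}\le(\sum_t\omega_{(t)}h_t)^{1/2}$. ∎

### A.2 Proof of Theorem 3.1

Write $P=P(\eta)$ and $k=\lceil\log_2D\rceil+1$, so that $2^{k-1}\ge D$. Step 1 combines a matching argument with the dyadic averaging familiar from approximately convex functions (Hyers and Ulam, 1952). The plan of first serving a fixed fraction and then serving everything is in the spirit of Alon and Kleitman (1992).

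**Step 1: among any $2^kP$ weightings in $\mathcal W$, repetitions allowed, one representation $2k\eta$-serves at least $2^{k-1}$.**

Call the given weightings the nodes of level $0$. While more than $P$ nodes of level $i$ are unpaired, two of them, say $\omega$ and $\omega'$, do not $\eta$-conflict. Pair them, and make their midpoint a node of level $i+1$. The midpoint lies in $\mathcal W$ by convexity. Evaluating it at a representation that $\eta$-serves both gives

$$
V\Big(\frac{\omega+\omega'}2\Big)\le\frac{V(\omega)+V(\omega')}2+\eta.\tag{7}
$$

Let $m_i$ be the number of nodes of level $i$. Then $m_{i+1}\ge(m_i-P)/2$, that is, $m_{i+1}+P\ge(m_i+P)/2$. Hence $m_k+P\ge(2^kP+P)/2^k>P$, and a node $\bar\omega$ of level $k$ exists.

This node is the average of $2^k$ of the given weightings, say $\omega^s$ for $s\in I$, with distinct indices. Let $\phi$ be a minimizer for $\bar\omega$. Iterating (7) gives

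$$
2^{-k}\sum_{s\in I}e_{\omega^s}(\phi)=V(\bar\omega)-2^{-k}\sum_{s\in I}V(\omega^s)\le k\eta.
$$

The summands on the left are nonnegative, so at least half of them are at most $2k\eta$.

**Step 2: for every nonempty finite $U\subseteq\mathcal W$, one representation $(2k+1)\eta$-serves at least a fraction $1/(16P)$ of $U$.**

Choose $\Phi_0\subseteq\Phi$ with $|\Phi_0|\le e^D$ whose profiles form an $\eta$-net of $K$ in $\ell_\infty$. Suppose the claim fails, and draw $2^kP$ weightings independently and uniformly from $U$.

For each $\psi\in\Phi_0$, the number of draws that $\psi$ serves at accuracy $(2k+1)\eta$ is binomial with mean $\mu\le2^k/16$. The probability that it reaches $s=2^{k-1}$ is at most

$$
(e\mu/s)^s\le(e/8)^s<e^{-s}\le e^{-D}.
$$

By a union bound, there is an outcome in which no $\psi\in\Phi_0$ serves $s$ of the draws. However, Step 1 and (5) provide such a $\psi$ for every outcome. This is a contradiction.

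**Step 3: greedy covering.**

Take an $\ell_1$-net of $\mathcal W$ of radius $\eta$ and size at most $e^D$. Apply Step 2 repeatedly to its unserved points. After $m=\lceil16PD\rceil\le17PD$ rounds, at most $e^D(1-1/(16P))^m<1$ points remain. By (5), the chosen representations $(2k+2)\eta$-serve all of $\mathcal W$. Since $2k+2\le2\log_2D+6$, the theorem follows. ∎

### A.3 Proof of Theorem 3.4

All our lower bounds use $\mathcal Y=[0,1]$ and $\ell(y',y)=|y'-y|$. For $M\ge2$ and $j\in[M]$, define the target $\mathcal D_0^j$ by

$$
X\sim\mathrm{Unif}\{0,1\}^M,\qquad Y\in\{0,1\},\qquad\mathbb P(Y=X_j\mid X)=\tfrac12+\gamma.
$$

The predictor $x\mapsto x_j$ has risk $1/2-\gamma$. The other coordinates and the constant $1/2$ have risk $1/2$. Source inputs will always lie in a part of $\mathcal X$ disjoint from the target inputs.

**Lemma A.3 (Testing).** *Let $0<\gamma\le\frac15\min\{1,\sqrt{\log M/n_0}\}$. Under hypothesis $j$, let the target be $\mathcal D_0^j$, and let the source data be independent of the target data with law $\mathbb P_j$. Suppose $\mathrm{KL}(\mathbb P_j\|\mathbb Q)\le\frac16\log M$ for some $\mathbb Q$ and all $j$. Then, for every learner, there is a $j$ under which its risk is at least $(1/2-\gamma)+\gamma/4$ with probability at least $1/10$.*

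**Lemma A.4 (Conflicts are costly).** *Let $K$ be compact and $0<\eta\le1$. Let $\omega^1,\dots,\omega^M$ be pairwise $\eta$-conflicting, with $M\ge2$. Put $\gamma=\frac15\min\{\eta^{1/\rho},\sqrt{\log M/n_0}\}$. There are a class $\Phi$ indexed by $K$, a singleton $\mathcal F$, and fixed sources with profile set $K$, satisfying Assumptions A and B, with the following properties. Under $\mathcal D_0^j$, the weighting $\omega^j$ is $(\rho,1)$-transferable and has distance $0$. Every learner has $\mathcal E\ge\gamma/4$ with probability at least $1/10$ for some $j$.*

*Part (a).* Let $\eta=(2\gamma_K+n_0^{-1/2})^\rho$. If $\eta>1$, the claim follows from $\mathcal E\le1$.

Otherwise, since $\eta^{1/\rho}>\gamma_K$, the definition of $\gamma_K$ forces $\sqrt{\log P(\eta)/n_0}\le\gamma_K$. Also $\eta\ge n_0^{-\rho/2}$, so $D=T\log(3/\eta)$ satisfies $\log(17D)\lesssim\lambda$. Put $\eta'=(2\log_2D+6)\eta$. Using Theorem 3.1 for the second bound, we get

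$$
(\eta')^{1/\rho}\lesssim\lambda^{1/\rho}(\gamma_K+n_0^{-1/2}),\qquad\sqrt{\log N(\eta')/n_0}\lesssim\gamma_K+\sqrt{\lambda/n_0}.
$$

Now apply Theorem 3.3 at $\eta'$, and use $(\eta'+5\varepsilon_\omega)^{1/\rho}\lesssim(\eta')^{1/\rho}+\varepsilon_\omega^{1/\rho}$.

*Part (b).* Suppose $\gamma_K>0$. Choose $\eta$ at which the minimum defining $\gamma_K$ is at least $\gamma_K/2$. Then $M=P(\eta)\ge2$, and Lemma A.4 applies with $\gamma\ge\gamma_K/10$. If $\gamma_K=0$, use the sources of Section A.3.2 and a target on which every representation has zero loss. ∎

#### A.3.1 Proof of Lemma A.3

For $h:\{0,1\}^M\to[0,1]$, let $c_j=\mathbb E[(2h(X)-1)(2X_j-1)]$. The risk of $h$ under $\mathcal D_0^j$ is $1/2-\gamma c_j$. Bessel's inequality gives $\sum_jc_j^2\le1$, so at most one index has $c_j>3/4$. Let $\hat j$ be that index for the learner's output, or $1$ if there is none. It suffices to show that the average probability $p$ of $\hat j=j$ is below $9/10$.

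Take as reference the law with source data from $\mathbb Q$, uniform target inputs, and independent fair target labels. Under it, the average success probability is $1/M$. Each hypothesis has divergence from the reference at most $4n_0\gamma^2+\frac16\log M\le\frac13\log M$.

Data processing gives Fano's inequality $p\log M-\mathsf H(p)\le\frac13\log M$, where $\mathsf H$ is the binary entropy. If $p\ge0.9$, the left side is at least $0.9\log M-0.33$. This exceeds $\frac13\log M$ for every $M\ge2$. ∎

#### A.3.2 Proof of Lemma A.4

Let $\mathcal F$ contain only the identity on $[0,1]$. Source $t$ is a point mass at $(\xi_t,0)$, for distinct inputs $\xi_t$. For $v\in K$, put $\phi_v(\xi_t)=v_t$. Then $\mathbf L(\phi_v)=v$.

The sets $A_j=\{v\in K:e_{\omega^j}(\phi_v)\le\eta\}$ are nonempty and pairwise disjoint. On target inputs, let $\phi_v(x)=x_j$ if $v\in A_j$, and let $\phi_v(x)=1/2$ if $v$ lies in no $A_j$. The sup-norm covering number of $\Phi$ is at most $\min\{|K|,(M+1)(2/\epsilon)^T\}$, so Assumption B holds.

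Under $\mathcal D_0^j$, the excess risk of $\phi_v$ is $0$ for $v\in A_j$. For $v\notin A_j$ it is $\gamma\le\eta^{1/\rho}<e_{\omega^j}(\phi_v)^{1/\rho}$. So $\omega^j$ has distance $0$ and is $(\rho,1)$-transferable. The sources do not depend on $j$, and Lemma A.3 applies. ∎

### A.4 Proof of Theorem 3.5

For the upper bound, apply Theorem 3.3 with $\eta=\min\{1,T/n_0\}^{\rho/2}$. Then $\eta^{1/\rho}\le\sqrt{T/n_0}$, and (3) gives $\log N(\eta)\lesssim T\log(e+n_0/T)$. Bound $\varepsilon_\omega$ by (4) with $\kappa\le2$, and recall that $\mathcal E\le1$.

For the lower bound, put $q=\min\{1,\sqrt{\nu_\Phi/n_0}\}$. Up to a factor depending on $\rho$, $\min\{1,R\}$ is at most the largest of

$$
1\wedge\sqrt{\frac{\nu_{\mathcal F}}{n_0}},\qquad q\wedge\sqrt{\frac{T\log(e+n_0/T)}{n_0}},\qquad q\wedge\tau,\qquad q\wedge\Big(\frac{\nu_\Phi}{nT}\Big)^{\frac1{2\rho}},\qquad q\wedge\Big(\frac{\nu_{\mathcal F}}n\Big)^{\frac1{2\rho}}.
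$$

It therefore suffices to give one construction for each quantity. If $T>\nu_\Phi$, the second quantity equals $q$, so the fifth is needed only when $T\le\nu_\Phi$. We use two observations throughout. A class with at most $3^\nu$ elements satisfies Assumption B with exponent $\nu$ and constant $3$. When $M=2^{\nu_\Phi}$, every $0<\gamma\le q/7$ is allowed in Lemma A.3.

**(i) The target's task-specific function.** Let $M=2^{\nu_{\mathcal F}}$. Let $\Phi$ consist of one map, equal to the identity on target inputs, and let $\mathcal F$ be the $M$ coordinate projections. Use any fixed sources. Every weighting is transferable and has distance $0$. Apply Lemma A.3 with the largest allowed $\gamma$.

**(ii) The unknown weights.** Let $k=\lfloor T/2\rfloor$, $s=\max\{1,n_0/T\}$ and $r=s^{-\rho/8}/14$. Take a maximal subset of $[-1/3,1/3]^k$ with pairwise Euclidean distances greater than $r\sqrt k$. A ball of that radius has volume at most $(\sqrt{2\pi e}\,r)^k$. So the subset has at least $(7r)^{-k}=(2s^{\rho/8})^k$ points. Keep all of them, or $2^{\nu_\Phi}$ of them if there are more. Their number $M$ is at least $2$, and

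$$
\log M\gtrsim\min\{\nu_\Phi,\ T\log(e+n_0/T)\}.
$$

Map each retained point $z$ to $v=(z,-z)\in\mathbb R^T$, with a zero appended if $T$ is odd. Write $|v|^2=T^{-1}\sum_tv_t^2$. Associate with $v$ the weighting and the profile

$$
\omega^v_t=\frac{1+v_t}T,\qquad\mathbf L^v_t=\frac12-v_t+\frac{|v|^2}2.
$$

Then $\omega^v\in\mathcal W_2$ and $\mathbf L^v\in[0,1]^T$. Let $K$ consist of these $M$ profiles. Since the coordinates of each $v$ sum to zero,

$$
\langle\omega^v,\mathbf L^{v'}\rangle=\tfrac12+\tfrac12|v'-v|^2-\tfrac12|v|^2.
$$

For $v'\ne v$, we have $\frac12|v'-v|^2>r^2k/T\ge r^2/3$. Thus, at accuracy $\eta=r^2/3$, each $\omega^v$ is served only by its own profile, and the $M$ weightings pairwise conflict. Moreover,

$$
\eta^{1/\rho}\gtrsim s^{-1/4}\gtrsim1\wedge\sqrt{T\log(e+n_0/T)/n_0}.
$$

Lemma A.4, in which now $|\Phi|=M\le2^{\nu_\Phi}$, gives the second quantity.

**(iii) The task distance.** Assume $\tau>0$. Let $M=2^{\nu_\Phi}$, $\mathcal F=\{\mathrm{id}\}$ and $\gamma=\min\{q/7,\tau\}$. Every source is a point mass at $(\xi,0)$. For $j\in[M]$, let $\phi_j(x)=x_j$ on target inputs and $\phi_j(\xi)=1$. Add one representation equal to $1/2$ on target inputs and to $0$ at $\xi$. It is the unique source minimizer, and $\mathrm{dist}_r(\omega)=\gamma\le\tau$ for all $r$ and $\omega$. Since $M+1\le3^{\nu_\Phi}$, these problems are admissible, and Lemma A.3 applies.

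**(iv) The two source terms.** Let $M=2^{\nu_\Phi}$ and $H\in\{1,2^{\nu_{\mathcal F}}\}$. Let $\mathcal F$ be the coordinate projections on $[0,1]^H$. A source input is a binary $M\times H$ matrix, and $\phi_j$ extracts its $j$th row. On target inputs, let $\phi_j(x)=(x_j,\dots,x_j)$.

Under hypothesis $j$, draw $h_1,\dots,h_T$ independently and uniformly from $[H]$. In source $t$ the label is $0$, and the matrix entries are independent bits. They are fair, except that entry $(j,h_t)$ has mean $1/2-\theta$.

For every draw and every $\omega$, we have $e_\omega(\phi_j)=0$ and $e_\omega(\phi_i)=\theta$ for $i\ne j$. So every draw is admissible when $\gamma=\min\{q/7,\theta^{1/\rho}\}$. Let $\mathbb P_j$ be the law of the source data averaged over the $h_t$. Let $\mathbb Q$ be the law in which all entries are fair.

*The representation term.* Take $H=1$ and $\theta=\frac16\min\{1,\sqrt{\nu_\Phi/(nT)}\}$. Then

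$$
\mathrm{KL}(\mathbb P_j\|\mathbb Q)\le4nT\theta^2\le\nu_\Phi/9\le\tfrac16\log M.
$$

*The task-specific term.* Here $T\le\nu_\Phi$. Take $H=2^{\nu_{\mathcal F}}$ and $\theta=\frac18\min\{1,\sqrt{\nu_{\mathcal F}/n}\}$. For one source, the likelihood ratio is an average of $H$ variables that are independent under $\mathbb Q$. Each has mean one and second moment $(1+4\theta^2)^n\le e^{\nu_{\mathcal F}/16}\le H^{1/9}$. The $\chi^2$-divergence of that source is therefore at most $(H^{1/9}-1)/H\le1/9$, by Bernoulli's inequality. Summing over the independent sources gives

$$
\mathrm{KL}(\mathbb P_j\|\mathbb Q)\le T/9\le\tfrac16\log M.
$$

In both cases, Lemma A.3 gives $\mathcal E\ge\gamma/4$ with probability at least $1/10$ on average over the $h_t$. The same then holds for some fixed choice of the $h_t$. ∎

### A.5 Proofs for Section 4

*Proof of Proposition 4.1.* Use the absolute loss and $\mathcal F=\{\mathrm{id}\}$, and let all labels be $0$. The two sources are point masses at inputs $\xi_1$ and $\xi_2$. For $u\in[0,1]$, put $\phi_u(\xi_1)=(1-u)^2$ and $\phi_u(\xi_2)=u^2$. For $\omega=(w,1-w)$, this gives $e_\omega(\phi_u)=\hat e_\omega(\phi_u)=(u-w)^2$.

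The target input is uniform on $\{0,1\}^M$, where $M=2^{n_0+3}$. Let $I=[0.6,0.65]$ and $b(u)=\max\{0,1-10\min_{u'\in I}|u-u'|\}$. Let $j:[0,1]\to[M]$ be a step function that maps $I$ onto $[M]$. On target inputs, define

$$
\phi_u(x)=\frac{1-b(u)}4+b(u)\,x_{j(u)}.
$$

Group the values of $u$ by $j(u)$ and by intervals of length $\epsilon/10$. This gives a sup-norm $\epsilon$-cover of size at most $11M/\epsilon\le(176/\epsilon)^{n_0}$.

The target risk of $\phi_u$ is $(1+b(u))/4$, which is $5/2$-Lipschitz in $u$. Hence every weighting is $(2,5/2)$-transferable. Also $\mathrm{dist}(\omega)=b(w)/4$, which vanishes at $w=1/2$.

With probability at least $1-(1-2^{-n_0})^M\ge1-e^{-8}$, some coordinate is zero on the whole target sample. Then some $u\in I$ has zero empirical risk, both on that sample and on $B_1$. Every $u\notin I$ has positive empirical risk. So TAWT selects $\hat w\in I$, which gives $\hat\omega\in\mathcal W_2$ and $\mathcal E=\mathrm{dist}(\hat\omega)=1/4$. ∎

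*Proof of Proposition 4.2.* Fix $\omega,\omega'\in\mathcal W$ and an integer $m\ge\max\{2,2/r_0\}$. For $0\le i\le m$, put $\omega^i=\omega+\frac im(\omega'-\omega)$. Choose a minimizer $\phi_i$ for $\omega^i$ with

$$
\mathcal L_0^\star(\phi_i)-\mathcal L_0^\star(\phi_0^\star)\ge\mathrm{dist}(\omega^i)-m^{-2}.
$$

Let $r_i=e_{\omega^i}(\phi_{i+1})\ge0$. Since $\phi_{i+1}$ is optimal for $\omega^{i+1}$,

$$
r_i=\langle\omega^i,\mathbf L(\phi_{i+1})-\mathbf L(\phi_i)\rangle\le\langle\omega^i-\omega^{i+1},\mathbf L(\phi_{i+1})-\mathbf L(\phi_i)\rangle.
$$

The vector $\omega^i-\omega^{i+1}=(\omega-\omega')/m$ does not depend on $i$. The right sides therefore telescope, and $\sum_ir_i\le2/m\le\min\{1,r_0\}$.

Transferability at $\omega^i$ gives $\mathrm{dist}(\omega^{i+1})-m^{-2}\le\mathrm{dist}(\omega^i)+C_\rho r_i^{1/\rho}$. Put $\bar\rho=\max\{\rho,1\}<2$. Summing over $i$, and using $r_i^{1/\rho}\le r_i^{1/\bar\rho}$ and concavity, we obtain

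$$
\mathrm{dist}(\omega')-\mathrm{dist}(\omega)\le\frac1m+C_\rho\,m\Big(\frac2{m^2}\Big)^{1/\bar\rho}.
$$

The right side tends to zero as $m\to\infty$. Exchanging $\omega$ and $\omega'$ completes the proof. ∎

*Proof of Proposition 4.3.* The example is based on entropy, a standard extremal function for approximate convexity (see Dilworth et al., 2000). Let $K$ consist of the vectors $\big(\log(1/p_t)/\log(2T)\big)_{t=1}^T$, where $p\in\Delta^{T-1}$ and $p_t\ge1/(2T)$ for all $t$.

By Gibbs' inequality, $V(\omega)\log(2T)\ge\sum_t\omega_t\log(1/\omega_t)$. Given $\omega$ and $\omega'$, the choice $p_t=(\omega_t+\omega'_t)/4+1/(2T)$ therefore serves both at accuracy $\log4/\log(2T)$. This proves the claim about $P$.

Now split the tasks into $k$ blocks of size $k$. Consider the $k^k$ sets $S$ that contain one task from each block, and let $\omega^S$ be uniform on $S$. Taking $p_t=\omega^S_t/2+1/(2T)$ shows that $V(\omega^S)\log(2T)\le\log(2k)$. So any $p$ that serves $\omega^S$ at accuracy $1/4$ satisfies

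$$
\prod_{t\in S}p_t\ge\big(2k(2k^2)^{1/4}\big)^{-k}.
$$

On the other hand, $\sum_S\prod_{t\in S}p_t$ is the product of the $k$ block masses of $p$, which is at most $k^{-k}$. Each $p$ therefore serves at most $(2(2k^2)^{1/4})^k\le(k/2)^k$ of the weightings $\omega^S$, where we used $k\ge25$. Hence $N(1/4)\ge2^k$. ∎
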